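# Sharp Stability Bounds for the Customized Proximal Point Algorithm Without Relaxation Below α = 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract** Jiang, Peng and Deng analysed their relaxation-free customized proximal point algorithm for $\alpha\in(1/2,1)$ and left smaller $\alpha$ open. For suitable step sizes, convergence is now known for every $\alpha>0$. We show that $1/2$ is nevertheless the exact threshold for Lipschitz dependence on the initial point. Let $\sigma$ be the normalized step-size product, and start two runs within $\varepsilon$ of each other and within unit distance of a saddle point. If $\alpha\ge1/2$ and $\sigma<4/(1+2\alpha)$, they stay $O(\varepsilon)$ apart. If $0<\alpha<1/2$ and $0<\sigma<64\alpha/(1+6\alpha)^2$, both converge, and the largest distance between their limits, over problems of all dimensions, is $\Theta(1/\sqrt{\log(1/\varepsilon)})$ as $\varepsilon\to0$. The lower bound uses piecewise linear objectives on cubes. In the same range we find the exact worst-case growth factor of perturbations, and a four-variable problem whose computed solution is not a Hölder continuous function of the initial point.

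**Keywords** Convex optimization · Customized proximal point algorithm · Chambolle–Pock method · Stability · Lower bound

**Mathematics Subject Classification** 90C25 · 90C31 · 65K10

## 1 Introduction

### 1.1 Customized Proximal Point Algorithms

Customized proximal point algorithms choose the proximal metric so that the primal and dual subproblems decouple [1, 2]. They apply to

$$\min\{\theta(x)\mid Ax=b,\ x\in\mathcal X\},\tag{1.1}$$

where $\mathcal X\subset\mathbb R^n$ is nonempty, compact and convex, $\theta:\mathcal X\to\mathbb R$ is convex and lower semicontinuous, and $0\ne A\in\mathbb R^{m\times n}$. We assume that the Lagrangian $\theta(x)-\langle\lambda,Ax-b\rangle$ has a saddle point $w^*=(x^*,\lambda^*)$.

With real-time decisions in mind, Jiang, Peng and Deng [3] replaced the usual relaxation step by a parameter $\alpha$. Their generalized algorithm (gCPPA) is

$$\begin{cases}\lambda^{k+1}=\lambda^k-\frac\alpha t(Ax^k-b),\\ x^{k+1}=\arg\min_{x\in\mathcal X}\Big\{\theta(x)+\frac r2\big\|x-x^k-\frac1rA^{\mathrm T}[(1+\alpha)\lambda^{k+1}-\alpha\lambda^k]\big\|^2\Big\},\end{cases}\tag{1.2}$$

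with $\alpha,r,t>0$. This is the Chambolle–Pock method [4] with the multiplier extrapolated by the factor $\alpha$. Its normalized step-size product is

$$\sigma=\frac{\alpha\|A\|^2}{rt}.$$

The analysis in [3] assumes $1/2<\alpha<1$ and $\sigma\le1/\alpha$. The best results in the first experiment of [3] were obtained with $\alpha\approx0.17$, and the case $\alpha<1/2$ was left for future work.

Banert, Upadhyaya and Giselsson [5] proved convergence for $\alpha>1/2$ and

$$0<\sigma<\frac4{1+2\alpha}.\tag{1.3}$$

Their scalar example shows that this bound cannot be raised for any $\alpha>0$. Upadhyaya [6] then proved convergence for $0<\alpha\le1/2$ and

$$0<\sigma<\frac{4\alpha(2-\alpha)}{1-2\alpha+9\alpha^2-4\alpha^3}.\tag{1.4}$$

Thus $1/2$ is not a barrier to convergence.

### 1.2 Dependence on the Initial Point

A proximal point iteration is also nonexpansive, so an error in a warm start is never amplified. The computation leading to [3, (2.35)], applied to two arbitrary runs, gives this property for the gCPPA with $\alpha>1/2$. The results of [6] compare a run with a saddle point, and do not say how much of this property survives below $1/2$.

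Sensitivity to initialization has been studied for other methods. Ahn et al. [7] use it as a measure of reproducibility. The closest results to ours concern momentum methods. Attia and Koren [8] showed that Nesterov's method can amplify an initial perturbation exponentially, by adapting the curvature of the objective to the trajectory. Bolte, Pauwels and Vaiter [9] gave a convergent heavy-ball iteration whose automatic derivatives diverge. In control theory, Kulkarni and Safonov [10] showed that the stability multipliers of Zames and Falb [11] need not remain valid for differences of trajectories.

### 1.3 Contributions

We measure $w=(x,\lambda)$ by $\|w\|^2=r\|x\|^2+\frac t\alpha\|\lambda\|^2$. For $0<\alpha<1/2$ and (1.3), put

$$\kappa=\sqrt{2-2\alpha}-1,\qquad q=\Big(1-\frac{\kappa^2\sigma}{1-\alpha\sigma}\Big)^{-1/2}>1.\tag{1.5}$$

One of our upper bounds needs the stronger condition

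$$0<\sigma<\frac{64\alpha}{(1+6\alpha)^2},\tag{1.6}$$

which still covers all of (1.4). We prove the following for every $0<\alpha<1/2$.

1. **A sharp modulus of continuity.** Under (1.6), two runs that start within $\varepsilon$ of each other and within unit distance of a saddle point stay $O(1/\sqrt{\log(1/\varepsilon)})$ apart (Theorem 2.7). Their primal limits can be this far apart, for a piecewise linear problem with $O(\sqrt{\log(1/\varepsilon)})$ variables (Theorem 3.6).
2. **The exact growth factor.** Under (1.3), $k$ iterations amplify a perturbation by $O(q^k)$. A single problem with four variables attains $q^k$ for every $k$. Under (1.6), its computed solution is not Hölder continuous in the initial point (Theorems 2.3 and 3.4).
3. **Periodic data.** If $b$ varies periodically, then for every $\sigma>0$ arbitrarily close initial points can lead to iterates at distance one (Example 3.7).

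By the first result, guaranteeing that two outputs agree within $\delta$ requires the initial points to agree to $\Theta(\delta^{-2})$ binary digits. For $\alpha\ge1/2$ and (1.3), $O(\log(1/\delta))$ digits suffice. Shorter steps change the constants but not these orders. The two outputs in our examples are both optimal, and the instability lies in which solution is selected.

Section 2 contains the upper bounds, Sect. 3 the examples, and Sect. 4 some closing remarks.

## 2 Stability of the Generalized Customized Proximal Point Algorithm

### 2.1 The Growth Factor of One Iteration

Replace $x,\lambda,A,b$ by $\sqrt r\,x$, $\sqrt{t/\alpha}\,\lambda$, $\sqrt{\alpha/(rt)}\,A$, $\sqrt{\alpha/t}\,b$. The norm of Sect. 1.3 becomes the Euclidean norm, and $\|A\|^2=\sigma$. Let $f$ be the rescaled objective, extended by $+\infty$ outside the rescaled set $\mathcal X$. Then (1.2) is equivalent to

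$$\begin{aligned}\lambda^{k+1}&=\lambda^k-(Ax^k-b),\\ g^{k+1}&:=x^k-x^{k+1}+A^{\mathrm T}[(1+\alpha)\lambda^{k+1}-\alpha\lambda^k]\in\partial f(x^{k+1}).\end{aligned}\tag{2.1}$$

A *run* is a sequence $w^k=(x^k,\lambda^k)$ satisfying (2.1) with $x^0\in\mathcal X$. The constant runs are exactly the saddle points. The letters $c$ and $C$, with or without subscripts, denote positive constants that depend only on $\alpha$ and $\sigma$. We write $\|x\|_P^2=\langle x,Px\rangle$.

**Definition 2.1** Fix $\alpha$ and $\sigma$. Consider all problems (1.1) with $\|A\|^2=\sigma$, in all dimensions, and all pairs of runs such that

$$\|w^0-w^*\|\le1,\qquad\|\tilde w^0-w^*\|\le1,\qquad\|w^0-\tilde w^0\|\le\varepsilon$$

for some saddle point $w^*$. Let $\Omega(\varepsilon)$ be the supremum of $\sup_k\|w^k-\tilde w^k\|$ over this class, and $\Omega_\infty(\varepsilon)$ the supremum of $\liminf_k\|x^k-\tilde x^k\|$.

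Clearly $\Omega_\infty\le\Omega$. Put $M=I-\alpha A^{\mathrm T}A$. A *variation* is a solution of the linear system

$$\nu^{k+1}=\nu^k-A\xi^k,\qquad h^{k+1}=M\xi^k-\xi^{k+1}+A^{\mathrm T}\nu^{k+1}\qquad(k\ge0).\tag{2.2}$$

The difference $(\xi^k,\nu^k,h^k)=(x^k-\tilde x^k,\lambda^k-\tilde\lambda^k,g^k-\tilde g^k)$ of two runs is a variation. By monotonicity of $\partial f$, it satisfies $\langle h^k,\xi^k\rangle\ge0$ for $k\ge1$.

Suppose that $\alpha<1/2$ and (1.3) holds. Then $0<\kappa<1/2$, $1-2\alpha=\kappa(2+\kappa)$ and $\alpha\sigma<1$. Hence $M\succ0$ and

$$\chi:=\frac{\kappa\sigma}{1-\alpha\sigma}<\frac4{2+\kappa},\qquad\beta:=1-\kappa\chi\in(0,1).\tag{2.3}$$

In particular, $q=\beta^{-1/2}$ is well defined.

**Lemma 2.2** *Assume (1.3), and consider the difference of two runs.*

*(i) If $\alpha\ge1/2$, then $\|\xi^k\|_P^2+\|\nu^{k+1}\|^2$ is nonincreasing, where $P=I-\frac12A^{\mathrm T}A$.*

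*(ii) If $\alpha<1/2$, then $G_k=\|\xi^k\|_M^2+2\kappa\langle A\xi^k,\nu^{k+1}\rangle+\|\nu^{k+1}\|^2$ satisfies $G_{k+1}\le q^2G_k$.*

*In each case, the quadratic form lies between $c\|w^k-\tilde w^k\|^2$ and $C\|w^k-\tilde w^k\|^2$.*

*Proof* Write $\xi=\xi^k$, $\xi_+=\xi^{k+1}$ and $\nu=\nu^{k+1}$.

(i) By (2.2),

$$0\le2\langle h^{k+1},\xi_+\rangle=2\langle M\xi,\xi_+\rangle-2\|\xi_+\|_P^2+\|\nu\|^2-\|\nu^{k+2}\|^2.$$

The assumptions give $P\pm M\succeq0$, so $2\langle M\xi,\xi_+\rangle\le\|\xi\|_P^2+\|\xi_+\|_P^2$. This proves the monotonicity. Also $P\succeq(1-\sigma/2)I\succ0$.

(ii) By (2.3), $\kappa^2A^{\mathrm T}A\preceq(1-\beta)M$ and $\kappa^2AM^{-1}A^{\mathrm T}\preceq(1-\beta)I$. With $p=\xi+\kappa M^{-1}A^{\mathrm T}\nu$, we obtain

$$G_k=\|p\|_M^2+\|\nu\|^2-\kappa^2\|A^{\mathrm T}\nu\|_{M^{-1}}^2\ge\|p\|_M^2+\beta\|\nu\|^2.\tag{2.4}$$

Using (2.2) and $1-2\alpha-2\kappa=\kappa^2$,

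$$\begin{aligned}G_{k+1}+2\langle h^{k+1},\xi_+\rangle&=-\|\xi_+\|_M^2+\kappa^2\|A\xi_+\|^2+2\langle p,M\xi_+\rangle+\|\nu\|^2\\&\le-\beta\|\xi_+\|_M^2+2\langle p,M\xi_+\rangle+\|\nu\|^2\\&\le\beta^{-1}\|p\|_M^2+\|\nu\|^2\le\beta^{-1}G_k.\end{aligned}$$

The norm equivalences follow from the bound on $P$, from (2.4), and from $\nu^{k+1}=\nu^k-A\xi^k$. □

Iterating Lemma 2.2 gives the next theorem. Its last assertion holds because $b$ does not occur in (2.2).

**Theorem 2.3** *Under (1.3), any two runs satisfy, for all $k$,*

$$\|w^k-\tilde w^k\|\le\begin{cases}C\|w^0-\tilde w^0\|,&\alpha\ge1/2,\\ Cq^k\|w^0-\tilde w^0\|,&\alpha<1/2.\end{cases}$$

*The same bounds hold if both runs use a common sequence $b^k$ in place of $b$.*

### 2.2 A Bound That Is Uniform in the Number of Iterations

Throughout this subsection, $0<\alpha<1/2$ and (1.6) holds. Condition (1.6) implies (1.3), since

$$(1+6\alpha)^2-16\alpha(1+2\alpha)=(1-2\alpha)^2.$$

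It is implied by (1.4), since

$$16(1-2\alpha+9\alpha^2-4\alpha^3)-(2-\alpha)(1+6\alpha)^2\ge14-55\alpha+70\alpha^2>0.$$

For a variation, put $a^k=A\xi^k$ and

$$\begin{aligned}E_k&=\|\xi^k\|^2+\langle\nu^k,\nu^{k+1}\rangle-\tfrac\alpha2\|a^k\|^2\\&=\|\xi^k\|^2-\tfrac{1+2\alpha}4\|a^k\|^2+\|\nu^k-\tfrac12a^k\|^2,\\ V_k&=4\|\xi^k\|^2+4\langle\nu^k,\nu^{k+1}\rangle+\tfrac12\|\xi^k-\xi^{k-1}\|^2\\&\quad-\langle\nu^k,a^k-a^{k-1}\rangle+(2\alpha-\tfrac12)\langle a^k,a^{k-1}\rangle.\end{aligned}$$

By (1.3), $E_k$ lies between constant positive multiples of $\|\xi^k\|^2+\|\nu^k\|^2$. The weights $5,2,1$ in the next lemma correspond to a multiplier of Zames–Falb type [11]; see [12] for the use of such multipliers in optimization.

**Lemma 2.4** *Every variation satisfies*

$$E_k-E_{k+1}=\langle h^{k+1},\xi^{k+1}+\xi^k\rangle+\tfrac\alpha2\|a^k+a^{k+1}\|^2.\tag{2.5}$$

*For $k\ge1$ it also satisfies $V_k\ge0$ and*

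$$V_k-V_{k+1}\ge\langle h^{k+1},5\xi^{k+1}+2\xi^k+\xi^{k-1}\rangle+c_0\|a^k\|^2,\tag{2.6}$$

*where $c_0=8\alpha-\sigma(1+6\alpha)^2/8>0$.*

*Proof* Since $a^k+a^{k+1}=\nu^k-\nu^{k+2}$, (2.2) gives

$$\langle h^{k+1},\xi^{k+1}+\xi^k\rangle=\|\xi^k\|^2-\|\xi^{k+1}\|^2+\langle\nu^{k+1},\nu^k-\nu^{k+2}\rangle-\alpha\langle a^k,a^k+a^{k+1}\rangle.\tag{2.7}$$

This is a rearrangement of (2.5). With $d=\xi^{k+1}-2\xi^k+\xi^{k-1}$, we similarly have

$$\begin{aligned}\langle h^{k+1},d\rangle={}&\tfrac12\|\xi^k-\xi^{k-1}\|^2-\tfrac12\|\xi^{k+1}-\xi^k\|^2-\tfrac12\|d\|^2-\alpha\langle a^k,Ad\rangle\\&+\langle\nu^{k+1},a^{k+1}-a^k\rangle-\langle\nu^k,a^k-a^{k-1}\rangle+\langle a^k,a^k-a^{k-1}\rangle.\end{aligned}$$

Adding four times (2.7) yields

$$V_k-V_{k+1}=\langle h^{k+1},5\xi^{k+1}+2\xi^k+\xi^{k-1}\rangle+\tfrac12\|d\|^2+\tfrac{1+6\alpha}2\langle a^k,Ad\rangle+8\alpha\|a^k\|^2.$$

Minimizing the last three terms over $d$ gives (2.6).

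The value $V_k$ depends only on $\xi^{k-1},\xi^k,\nu^k$. To prove $V_k\ge0$, we may therefore continue the variation with $h^j=0$ for $j>k$. This continuation is bounded by (2.5), so $V_j$ is bounded. By (2.6), $V_j$ is nonincreasing for $j\ge k$ and $a^j\to0$. The definition of $V_j$ now gives $\lim_jV_j\ge0$. □

For a run, define the Bregman distances

$$D_{i,j}=f(x^i)-f(x^j)-\langle g^j,x^i-x^j\rangle\ge0\quad(i\ge0,\ j\ge1),\qquad B_k=D_{k,k+1}.$$

The next lemma bounds the growth of the distance between two runs by quantities that belong to each run separately.

**Lemma 2.5** *The difference of two runs satisfies*

$$E_{k+1}+\tfrac\alpha2\|a^k+a^{k+1}\|^2\le E_k+B_k+\tilde B_k.\tag{2.8}$$

*Proof* The subgradient inequality at $x^{k+1}$ can be written as

$$f(\tilde x^k)\ge f(x^k)+\langle g^{k+1},\tilde x^k-x^k\rangle-B_k.$$

Adding the same inequality with the runs exchanged gives $\langle h^{k+1},\xi^k\rangle\ge-B_k-\tilde B_k$. Insert this and $\langle h^{k+1},\xi^{k+1}\rangle\ge0$ into (2.5). □

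**Lemma 2.6** *If $\|w^0-w^*\|\le1$, then the run converges to a saddle point, and*

$$\sum_{k\ge N}B_k\le\frac CN\qquad(N\ge3).\tag{2.9}$$

*Proof* First take the variation $(\xi^k,\nu^k)=w^{k+1}-w^k$, $h^k=g^{k+1}-g^k$. Then

$$\langle h^j,\xi^i\rangle=D_{i+1,j}+D_{i,j+1}-D_{i,j}-D_{i+1,j+1}.$$

The inner product in (2.6) therefore equals

$$5D_{k+2,k+1}+D_{k-1,k+2}+3B_{k+1}-B_k+D_{k,k+2}-D_{k-1,k+1}.$$

Consequently $U_k:=V_k+B_k+D_{k-1,k+1}\ge0$ satisfies

$$U_k-U_{k+1}\ge2B_{k+1}+c_0\|A(x^{k+1}-x^k)\|^2.\tag{2.10}$$

We have $D_{i,j}\le\langle g^i-g^j,x^i-x^j\rangle$ for $i,j\ge1$. Together with (2.2), this gives

$$U_k\le C\sum_{i=k-2}^k\|w^{i+1}-w^i\|^2\qquad(k\ge2).\tag{2.11}$$

By Theorem 2.3, $w^0,\dots,w^3$ lie within distance $C$ of $w^*$. Hence $U_2\le C$, and (2.10) yields

$$\sum_{k\ge3}B_k+\sum_{k\ge2}\|A(x^{k+1}-x^k)\|^2\le C.\tag{2.12}$$

Next take the variation $(\xi^k,\nu^k)=w^k-w^*$, for which $a^k=Ax^k-b$ and $\tilde B_k=0$. By (2.8) and (2.12), $\|w^k-w^*\|\le C$ and $\sum_k\|a^k+a^{k+1}\|^2\le C$. Since (2.12) also bounds $\sum_k\|a^{k+1}-a^k\|^2$, we get

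$$\sum_k\|\lambda^{k+1}-\lambda^k\|^2=\sum_k\|a^k\|^2\le C.$$

Put $F_k=f(x^k)-f(x^*)-\langle\lambda^*,a^k\rangle\ge0$. Convexity gives $F_1\le\langle h^1,\xi^1\rangle\le C$ and

$$\begin{aligned}F_{k+1}-F_k&\le\langle h^{k+1},x^{k+1}-x^k\rangle\\&=-\|x^{k+1}-x^k\|^2+\langle\nu^{k+1},a^{k+1}\rangle-\langle\nu^k,a^k\rangle+\|a^k\|^2-\alpha\langle a^k,a^{k+1}-a^k\rangle.\end{aligned}$$

Summing over $k\ge1$, we conclude that $\sum_k\|w^{k+1}-w^k\|^2\le C$. By (2.11), $\sum_{k\ge2}U_k\le C$. As $U_k$ is nonincreasing, $U_{N-1}\le C/N$, and (2.9) follows from (2.10).

Finally, the run is bounded and its increments tend to zero. It therefore has a cluster point $\bar w$ that is fixed by the continuous iteration map. Apply (2.8) with the constant run $\bar w$. Then $E_k\to0$ along a subsequence, and $\sum_kB_k<\infty$ forces $E_k\to0$. □

By scaling, every run converges, whatever its initial distance from $w^*$.

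**Theorem 2.7** *Let $0<\alpha<1/2$ and assume (1.6). For all sufficiently small $\varepsilon>0$,*

$$\Omega(\varepsilon)\le\frac C{\sqrt{\log(1/\varepsilon)}}.$$

*Proof* Let $N\ge3$. Use Theorem 2.3 for $k\le N$, and (2.8) with (2.9) for $k>N$. This gives

$$\sup_k\|w^k-\tilde w^k\|^2\le C\big(q^{2N}\varepsilon^2+1/N\big).$$

Take $N=\lfloor\log(1/\varepsilon)/(2\log q)\rfloor$, so that $q^{2N}\varepsilon^2\le\varepsilon$. □

## 3 Lower Bounds and Examples

Throughout this section, $0<\alpha<1/2$. Condition (1.3) is assumed except in Example 3.7. We identify $\mathbb R^2$ with $\mathbb C$, with $\langle v,v'\rangle=\operatorname{Re}(\bar vv')$.

### 3.1 Amplifying and Recording a Perturbation

For $A=\sqrt\sigma I_2$ and $z\ne0,1$, system (2.2) has the solution

$$\xi^k=z^k,\qquad\nu^k=\frac{\sqrt\sigma\,z^k}{1-z},\qquad h^k=-H(1/z)\,z^k,\tag{3.1}$$

where $H(\zeta)=1-(1-\alpha\sigma)\zeta+\sigma\zeta/(1-\zeta)$. From $2\operatorname{Re}\zeta=1+|\zeta|^2-|1-\zeta|^2$ we obtain

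$$2\operatorname{Re}H(\zeta)=-\sigma(1-2\alpha)+(1-\alpha\sigma)\big(1-|\zeta|^2+|1-\zeta|^2\big)+\sigma\frac{1-|\zeta|^2}{|1-\zeta|^2}.\tag{3.2}$$

**Lemma 3.1** *There are $z\in\mathbb C$ and $\gamma\in\mathbb R$ with $|z|=q$ and $-H(1/z)=\mathrm i\gamma$.*

*Proof* By (2.3), $\chi<2<4/(1+\kappa)^2$. Hence $(1-(1+\kappa)\chi/2)^2<1-\kappa\chi=\beta$. So there is $\zeta$ with $\operatorname{Re}\zeta=1-(1+\kappa)\chi/2$ and $|\zeta|^2=\beta$. It satisfies $|1-\zeta|^2=\chi$ and $1-|\zeta|^2=\kappa\chi$. By (3.2),

$$2\operatorname{Re}H(\zeta)=\sigma\big[-(1-2\alpha)+\kappa(1+\kappa)+\kappa\big]=0.$$

Take $z=1/\zeta$. □

Fix these $z$ and $\gamma$, and put

$$e_k=z^k/q^k,\qquad\tau=\tfrac12(q-1),\qquad K=q(q|\gamma|+\tau),\qquad C_0=\big(1+\sigma/|1-z|^2\big)^{1/2}.$$

To realize (3.1), the objective needs a kink along the line $\mathbb Re_k$ at iteration $k$. A fixed convex function can provide these kinks if an auxiliary variable identifies the iteration. Adapting the objective to a trajectory is in the spirit of [8].

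A *clock* consists of the following data:

- a differentiable convex function $\phi:\mathbb R^{n_0}\to[0,\infty)$ with $\phi(0)=0$;
- a matrix $A_0$, possibly without rows, with $\|A_0\|^2\le\sigma$;
- an initial segment $\mathcal I$ of the positive integers, finite or infinite;
- bounded iterates $(u^k,\mu^k)$, $k\in\{0\}\cup\mathcal I$, of (2.1) with $f=\phi$, $A=A_0$ and $b=0$.

Let $\ell_j(u)=\phi(u^j)+\langle\nabla\phi(u^j),u-u^j\rangle$. A bounded family of numbers $\delta_k>0$, $k\in\mathcal I$, is *admissible* if

$$\phi(u^k)-\ell_j(u^k)\ge K\delta_j\delta_k\qquad(j,k\in\mathcal I,\ j\ne k).\tag{3.3}$$

**Lemma 3.2** *Given a clock and an admissible family, there is a problem (1.1) on a cube in $\mathbb R^{n_0+3}$, with $\|A\|^2=\sigma$ and saddle point $0$, and a run with $\|w^0\|=\|(u^0,\mu^0)\|$, for which the following holds. If $N\in\mathcal I$ and*

$$\delta_k\ge\delta_Nq^{k+1-N}\qquad(1\le k<N),\tag{3.4}$$

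*then there is a second run with*

$$\|\tilde w^k-w^k\|=C_0\delta_Nq^{k+1-N}\quad(0\le k<N),\qquad\|\tilde x^k-x^k\|\ge\tau\delta_N\quad(k\ge N).$$

*If $\mathcal I$ is finite, the objective is piecewise linear.*

*Proof* Let $x=(u,v,y)\in\mathbb R^{n_0}\times\mathbb C\times\mathbb R$. Define

$$\begin{aligned}\psi_j(v,y)&=q|\gamma|\delta_j\,|\langle\mathrm ie_j,v\rangle|+\tau\delta_j\max\{0,\langle e_j,v\rangle-y-\delta_j\},\\ \theta(u,v,y)&=\max\Big\{0,\ \sup_{j\in\mathcal I}\big[\ell_j(u)+\psi_j(v,y)\big]\Big\}.\end{aligned}$$

The constraints are $A_0u=0$ and $\sqrt\sigma v=0$. Let $\mathcal X$ be a cube centred at $0$ that contains every $(u^k,v,y)$ with $|v|,|y|\le q\sup_j\delta_j$. The function $\theta$ is finite, convex and nonnegative. Since $\ell_j(0)\le0$, we have $\theta(0)=0$, so $0$ is a saddle point.

Start the first run at $x^0=(u^0,0,0)$, $\lambda^0=(\mu^0,0)$. Because $\theta(u,v,y)\ge\theta(u,0,0)$, its components $v$ and $y$, and the multiplier of $v$, vanish at every iteration.

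Put $\eta=\delta_Nq^{1-N}$, and start the second run at

$$\tilde x^0=(u^0,\eta,0),\qquad\tilde\lambda^0=\big(\mu^0,\eta\sqrt\sigma/(1-z)\big).$$

We claim that

$$\tilde x^k=(u^k,\eta z^k,0)\quad(k<N),\qquad\tilde x^N=\big(u^N,(q-\tau)\delta_Ne_N,\tau\delta_N\big).\tag{3.5}$$

By (3.1) and $\eta z^N=q\delta_Ne_N$, the vectors that (2.1) associates with these points are

$$\tilde g^k=\big(\nabla\phi(u^k),\mathrm i\gamma\eta z^k,0\big)\quad(1\le k<N),$$

$$\tilde g^N=\big(\nabla\phi(u^N),\mathrm i\gamma\eta z^N+\tau\delta_Ne_N,-\tau\delta_N\big).$$

Each proximal subproblem has a unique solution, so it suffices to show that $\tilde g^k\in\partial\theta(\tilde x^k)$ for $1\le k\le N$.

At $\tilde x^k$ we have $\langle\mathrm ie_k,v\rangle=0$, and $\eta q^k\le q\delta_k$ by (3.4). The quantity $\langle e_k,v\rangle-y-\delta_k$ is nonpositive for $k<N$, again by (3.4), and is zero for $k=N$. Thus $\psi_k$ vanishes at $\tilde x^k$, and $\tilde g^k$ is a subgradient of $\ell_k+\psi_k$ there.

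Also $|v|\le q\delta_k$ and $y\ge0$ at $\tilde x^k$. For $j\ne k$, (3.3) therefore gives

$$\ell_j(u^k)+\psi_j(v,y)\le\ell_j(u^k)+K\delta_j\delta_k\le\phi(u^k)=\ell_k(u^k).$$

As $\phi(u^k)\ge0$, the $k$th piece attains the maximum defining $\theta$. This proves (3.5). The same check with $v=y=0$ shows that the first run follows the clock for $k\in\mathcal I$. The stated equality follows.

Finally, $\theta$ is nonincreasing in $y$, and $y$ does not occur in the constraints. If $\tilde y^{k+1}<\tilde y^k$, replacing $\tilde y^{k+1}$ by $\tilde y^k$ would strictly decrease the proximal objective within $\mathcal X$. Hence $\tilde y^k\ge\tau\delta_N$ for all $k\ge N$, whereas $y^k=0$. □

To verify (3.3) we use one observation. Let $\phi$ be a differentiable convex function on $\mathbb R$ whose derivative is affine on $[u_1,u_2]$. If this interval lies between $u$ and $u'$, then integrating $|\phi'-\phi'(u')|$ gives

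$$\phi(u)-\phi(u')-\phi'(u')(u-u')\ge\tfrac12(u_2-u_1)\big(\phi'(u_2)-\phi'(u_1)\big).\tag{3.6}$$

### 3.2 A Single Problem with Four Variables

**Example 3.3** Let $\phi_1$ vanish on $(-\infty,0]$. On $(0,1/2]$, let $\phi_1'$ interpolate linearly between the points

$$\Big(\frac1{k+1},\frac1{k(k+1)}\Big),\qquad k\ge1,$$

and let $\phi_1'=1/2$ on $[1/2,\infty)$. The sequence $u^k=1/(k+1)$ satisfies $u^{k-1}-u^k=\phi_1'(u^k)$. It is thus a clock without constraints, with $\mathcal I=\{1,2,\dots\}$.

For $j\ne k$ and $i=\min\{j,k\}$, apply (3.6) on $[u^{i+1},u^i]$ to get

$$\phi_1(u^k)-\ell_j(u^k)\ge\frac1{i(i+1)^2(i+2)^2}\ge(i+2)^{-5}.\tag{3.7}$$

Hence $\delta_k=K^{-1/2}(k+2)^{-5/2}$ is admissible. This sequence decreases, so (3.4) holds for every $N$.

**Theorem 3.4** *Let $0<\alpha<1/2$ and assume (1.3). There is a problem (1.1) with $n=4$ and $m=2$, a run $w^k$, and runs $\tilde w_N^k$ with $0<\varepsilon_N:=\|\tilde w_N^0-w^0\|\to0$, such that for all large $N$*

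$$\|\tilde w_N^k-w^k\|=q^k\varepsilon_N\quad(k<N),\qquad\|\tilde x_N^k-x^k\|\ge\frac c{(\log(1/\varepsilon_N))^{5/2}}\quad(k\ge N).$$

*In particular, $q$ cannot be decreased in Theorem 2.3, and the iteration map of this problem is not nonexpansive in any norm. Under (1.6), the map from initial points to primal limits is not Hölder continuous at $w^0$ with any positive exponent.*

*Proof* Apply Lemma 3.2 to Example 3.3. We have $\varepsilon_N=C_0\delta_Nq^{1-N}$, so $\log(1/\varepsilon_N)\ge cN$ for large $N$, while $\tau\delta_N\ge cN^{-5/2}$. The remaining assertions follow from the displayed relations and the equivalence of norms in finite dimension. □

For instance, $\alpha=0.17$ and $\sigma=1$ satisfy (1.4) and give $q\approx1.054$. A small enough perturbation is then multiplied by $10^{16}$ in about $700$ iterations.

### 3.3 The Sharp Lower Bound

To match Theorem 2.7 we need $\delta_N$ of order $N^{-1/2}$. The clock must therefore keep a speed of this order for $N$ iterations, and only then enter a region of substantial curvature. Rotations through angles of order $N^{-1/2}$ have the right speed, and are the familiar extremal examples for proximal point methods [13]. A single rotation repeatedly returns close to its earlier positions. We use $\sqrt N$ rotations whose phases align only at the end.

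**Example 3.5** Let $J$ be a sufficiently large integer, depending on $\alpha$ and $\sigma$. Put

$$N=J^2,\qquad T=N+J,\qquad k_0=N-\lfloor J/2\rfloor,\qquad\omega_j=\frac{J+j}{10J^2}\quad(1\le j\le J).$$

*Step 1: free motion.* In (3.1), replace $\sigma$ by a small $s>0$. Then $h^k=0$ precisely when

$$z^2-(2-(1+\alpha)s)z+1-\alpha s=0.$$

For small $s$, the roots are $\sqrt{1-\alpha s}\,\exp(\pm\mathrm i\omega(s))$, where $\omega$ is continuous and $\omega(s)\sim\sqrt s$. Evaluating the polynomial at $1$ shows that $|1-z|^2=s$.

Choose $s_j=(1+o(1))\omega_j^2$ with $\omega(s_j)=\omega_j$, and write the corresponding root as $z_j=\exp(-d_j+\mathrm i\omega_j)$. Since $\alpha<1/2$ and $\omega_j\le1/(5J)$,

$$0<d_j\le\frac{1+o(1)}{100J^2},\qquad\exp(d_jT)\le1.02.$$

For the matrix $A_1=\operatorname{diag}(\sqrt{s_1},\dots,\sqrt{s_J})$, the sequences

$$\bar u_j^k=J^{-1/2}\operatorname{Re}z_j^{k-T},\qquad\bar\mu_j^k=J^{-1/2}\operatorname{Re}\frac{\sqrt{s_j}\,z_j^{k-T}}{1-z_j}$$

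form a variation with $h^k=0$ and $\|\bar u^0\|,\|\bar\mu^0\|\le1.02$. With $\mathbf e=J^{-1/2}(1,\dots,1)^{\mathrm T}$ we have

$$\langle\mathbf e,\bar u^k\rangle=\Phi(T-k),\qquad\Phi(l)=\frac1J\sum_{j=1}^J\exp(d_jl)\cos(\omega_jl).$$

For $J\le l\le15J$, every $\omega_jl$ lies in $[0.1,3]$. Therefore

$$\Phi'(l)\le-\frac{\sin0.1}{10J}+O(J^{-2})\le-\frac1{200J}.\tag{3.8}$$

For $15J\le l\le T$, summing a geometric series gives

$$|\Phi(l)|\le0.02+\frac{|\sin(l/(20J))|}{J\sin(l/(20J^2))}\le0.02+\frac{0.91}{0.99}<0.94.$$

Here we used $|\sin y|\le0.91y$ for $y\ge3/4$, and $\sin y\ge0.99y$ for $0\le y\le0.1$. On the other hand, $\Phi(l)\ge\cos0.3>0.95$ for $J\le l\le3J/2$. Together with (3.8), these estimates show that

$$\langle\mathbf e,\bar u^k\rangle\le\langle\mathbf e,\bar u^{k_0}\rangle\quad(0\le k\le k_0),\qquad\langle\mathbf e,\bar u^{k_0}\rangle>0.\tag{3.9}$$

*Step 2: curvature in the last iterations.* Put

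$$p_k=0\quad(k\le k_0),\qquad p_k=\frac{1-\beta}{1600J}\,q^{2(k-N)}\quad(k_0<k\le N).$$

Let $(u^k,\mu^k)$, $0\le k\le N$, be the variation for $A_1$ with initial value $(\bar u^0,\bar\mu^0)$ and $h^k=p_k\mathbf e$. Put $\rho_k=\langle\mathbf e,u^k\rangle$.

By linearity, $u^k-\bar u^k$ is the sum of the responses to the individual terms $p_i\mathbf e$. The $i$th response starts from $(-p_i\mathbf e,0)$ at iteration $i$, where $E_i\le p_i^2$. Identity (2.5) holds for any matrix, so $E_k$ does not increase afterwards. As $\|A_1\|\to0$, we have $E_k\ge\frac14\|\xi^k\|^2$. Hence

$$\|u^k-\bar u^k\|\le2\sum_ip_i\le\frac1{800J}.$$

By (3.8), it follows that

$$\rho_k-\rho_{k-1}\ge\frac1{400J}\qquad(k_0<k\le N).\tag{3.10}$$

Let $\phi_2$ vanish on $(-\infty,\rho_{k_0}]$. Let $\phi_2'$ interpolate linearly between the points $(\rho_k,p_k)$, $k_0\le k\le N$, and be constant beyond $\rho_N$. Since $u^k=\bar u^k$ for $k\le k_0$, (3.9) and (3.10) show that $\phi_2$ is convex and nonnegative, that $\phi_2(0)=0$, and that $\phi_2'(\rho_k)=p_k$ for all $k\le N$. Thus $(u^k,\mu^k)$ is a clock for the function $\phi_2(\langle\mathbf e,u\rangle)$.

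*Step 3: admissible amplitudes.* Append the scalar clock of Example 3.3. This gives a clock on $\mathbb R^{J+1}$ with

$$\phi(u,u')=\phi_2(\langle\mathbf e,u\rangle)+\phi_1(u'),\qquad A_0=(A_1\ \ 0),\qquad\mathcal I=\{1,\dots,N\}.$$

Its initial point has squared norm at most $1+2(1.02)^2<3.1$. The left side of (3.3) is the sum of two nonnegative contributions, one from each function.

Let $j\ne k$ and $i=\max\{j,k\}$. By (3.7), the contribution of $\phi_1$ is at least $(N+2)^{-5}$. If $i>k_0$, then $[\rho_{i-1},\rho_i]$ lies between $\rho_j$ and $\rho_k$. Since $p_i-p_{i-1}\ge(1-\beta)p_i$, (3.6) and (3.10) bound the contribution of $\phi_2$ below by $c_1J^{-2}q^{2(i-N)}$.

Choose $c_2\in(0,1]$ with $Kc_2^2q^2\le c_1$, and set

$$\delta_k=\frac{c_2}J\min\{1,q^{k+1-N}\}.$$

Then $K\delta_j\delta_k\le c_1J^{-2}q^{2(i-N)}$, which proves (3.3) for $i>k_0$. For $i\le k_0$, this quantity is at most $c_1J^{-2}q^{-2\lfloor J/2\rfloor}$, which is less than $(J^2+2)^{-5}$ for large $J$. Hence the family is admissible. It satisfies (3.4), and $\delta_N=c_2/J$.

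**Theorem 3.6** *Let $0<\alpha<1/2$ and assume (1.3). For all sufficiently small $\varepsilon>0$,*

$$\Omega_\infty(\varepsilon)\ge\frac c{\sqrt{\log(1/\varepsilon)}}.$$

*This bound is realized by a piecewise linear objective on a cube of dimension $O(\sqrt{\log(1/\varepsilon)})$. If (1.6) holds, then all runs converge and*

$$\frac c{\sqrt{\log(1/\varepsilon)}}\le\Omega_\infty(\varepsilon)\le\Omega(\varepsilon)\le\frac C{\sqrt{\log(1/\varepsilon)}}.$$

*Proof* Let $J$ be the least positive integer with $C_0q^{1-J^2}\le\varepsilon$. Then $J\to\infty$ as $\varepsilon\to0$, and $J\le C\sqrt{\log(1/\varepsilon)}$. Apply Lemma 3.2 to Example 3.5. We obtain a piecewise linear problem with $J+4$ variables and two runs such that

$$\|w^0\|,\|\tilde w^0\|\le2,\qquad\|w^0-\tilde w^0\|\le\varepsilon,\qquad\|x^k-\tilde x^k\|\ge\frac{\tau c_2}J\quad(k\ge N).$$

Replacing $\theta(x)$ by $\frac14\theta(2x)$ and $\mathcal X$ by $\frac12\mathcal X$ halves both runs. They then meet the conditions of Definition 2.1, which proves the lower bound. The rest follows from Lemma 2.6 and Theorem 2.7. □

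### 3.4 A Periodic Right-Hand Side

In real-time use, $b$ may change while the algorithm runs. For $\alpha\ge1/2$ and (1.3), Theorem 2.3 still gives a Lipschitz bound uniform in $k$. Below $1/2$, even the logarithmic bound is lost.

**Example 3.7** Let $0<\alpha<1/2$ and let $\sigma>0$ be arbitrary. By (3.2), $\operatorname{Re}H(\exp(-2\pi\mathrm i/L))<0$ for a sufficiently large integer $L\ge3$. In this example, put $e_k=\exp(2\pi\mathrm ik/L)$. Since $H(0)=1$, the intermediate value theorem gives $z=\varrho e_1$ with $\varrho>1$ and $-H(1/z)=\mathrm i\gamma'$ for some real $\gamma'$.

Take $A=\sqrt\sigma I_2$ and $\mathcal X=[-2,2]^2$. Choose $R>0$ with $R\tan(\pi/L)\ge|\gamma'|$, and let $\theta$ be $R$ times the gauge of the regular polygon with vertices $e_k$. At every positive multiple of $e_k$,

$$\partial\theta=\{(R+\mathrm iy)e_k:\ |y|\le R\tan(\pi/L)\}.$$

Put

$$x^k=e_k,\qquad\lambda^k=\frac{R+1-e_{-1}}{\sqrt\sigma\,(1+\alpha-\alpha e_{-1})}\,e_k,\qquad b^k=\lambda^{k+1}-\lambda^k+\sqrt\sigma e_k.$$

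These $L$-periodic sequences satisfy (2.1), with $b^k$ in place of $b$ and $g^k=Re_k$.

Now add $\varrho^{-N}$ times the variation (3.1). For $k\le N$ this gives

$$\tilde x^k=(1+\varrho^{k-N})e_k\in\mathcal X,\qquad\tilde g^k=(R+\mathrm i\gamma'\varrho^{k-N})e_k\in\partial\theta(\tilde x^k).$$

We have therefore obtained the first $N$ iterations of another run with the same data. The initial distance tends to zero as $N\to\infty$, while $\|\tilde x^N-x^N\|=1$.

## 4 Conclusions

The convergence of the gCPPA extends below $\alpha=1/2$, but its Lipschitz stability does not, however small the fixed step-size product is. In the range (1.6), the worst-case modulus of continuity of the computed solution is of exact order $1/\sqrt{\log(1/\varepsilon)}$.

Two questions remain. The lower bounds hold throughout (1.3), but the logarithmic upper bound is proved only under (1.6). Also, the sharp examples have growing dimension, and the best modulus in a fixed dimension is not determined here.

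## References

1. He, B.S., Yuan, X.M.: Convergence analysis of primal-dual algorithms for a saddle-point problem: from contraction perspective. SIAM J. Imaging Sci. **5**(1), 119–149 (2012)
2. He, B.S., Yuan, X.M., Zhang, W.: A customized proximal point algorithm for convex minimization with linear constraints. Comput. Optim. Appl. **56**(3), 559–572 (2013)
3. Jiang, B., Peng, Z., Deng, K.: Two new customized proximal point algorithms without relaxation for linearly constrained convex optimization. Bull. Iran. Math. Soc. **46**, 865–892 (2020)
4. Chambolle, A., Pock, T.: A first-order primal-dual algorithm for convex problems with applications to imaging. J. Math. Imaging Vis. **40**(1), 120–145 (2011)
5. Banert, S., Upadhyaya, M., Giselsson, P.: The Chambolle–Pock method converges weakly with $\theta>1/2$ and $\tau\sigma\|L\|^2<4/(1+2\theta)$. arXiv:2309.03998 (2023)
6. Upadhyaya, M.: The Chambolle–Pock method converges weakly with $0<\theta\le1/2$ and $\tau\sigma\|L\|^2<4\theta(2-\theta)/(1-2\theta+9\theta^2-4\theta^3)$. arXiv:2604.06423 (2026)
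7. Ahn, K., Jain, P., Ji, Z., Kale, S., Netrapalli, P., Shamir, G.I.: Reproducibility in optimization: theoretical framework and limits. Adv. Neural Inf. Process. Syst. **35** (2022)
8. Attia, A., Koren, T.: Algorithmic instabilities of accelerated gradient descent. Adv. Neural Inf. Process. Syst. **34** (2021)
9. Bolte, J., Pauwels, E., Vaiter, S.: Automatic differentiation of nonsmooth iterative algorithms. Adv. Neural Inf. Process. Syst. **35** (2022)
10. Kulkarni, V.V., Safonov, M.G.: Incremental positivity nonpreservation by stability multipliers. IEEE Trans. Autom. Control **47**(1), 173–177 (2002)
11. Zames, G., Falb, P.L.: Stability conditions for systems with monotone and slope-restricted nonlinearities. SIAM J. Control **6**(1), 89–108 (1968)
12. Lessard, L., Recht, B., Packard, A.: Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J. Optim. **26**(1), 57–95 (2016)
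13. Gu, G., Yang, J.: Tight sublinear convergence rate of the proximal point algorithm for maximal monotone inclusion problems. SIAM J. Optim. **30**(3), 1905–1921 (2020)
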